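# On-Line Prediction of Loss at Larger Buffer Sizes in Markov-Modulated Fluid Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infinitesimal Perturbation Analysis (IPA) estimates the slope of the loss curve of a fluid buffer without measuring any lost fluid. This paper determines how well a node that never sees lost fluid can predict the effect of a finite enlargement of its buffer. The traffic is stationary and Markov-modulated, with an unknown generator that satisfies a sector condition of known index $\kappa\in(0,1]$. Reversible sources have index 1, and every irreducible $n$-state source has index $2/n$. We show that the loss rate is a bounded analytic function of the buffer size in a sector that depends only on $\kappa$. Given a spectral gap and a second-moment bound, an explicit estimator built from IPA counters at size $c$ predicts the loss saved at size $b>c$, from a run of length $T$, with error $O(T^{-\omega})$, where
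$$\omega=\frac1\pi\arcsin\big((c/b)^{1/\kappa}\big).$$
This exponent is minimax optimal over the class, in which peak rates and numbers of states are unrestricted. We also prove that reversible sources have log-convex loss curves, and that an irreducible finite chain has this property for all choices of rates only if it is reversible.

**Key words and phrases.** Stochastic Fluid Models (SFM), perturbation analysis, buffer sizing, censored observations, analytic continuation, minimax estimation.

## 1 Introduction

The manager of a congested buffer wants to know how much traffic a larger buffer would save. If all arrivals are recorded, the record can be replayed at any buffer size. Often only the admitted traffic is recorded, as happens with lost sales, blocked production and curtailed generation. The missing part of the record is then exactly the fluid that a larger buffer might have kept.

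In the *Stochastic Fluid Model (SFM)*, *Infinitesimal Perturbation Analysis (IPA)* answers the infinitesimal form of this question. Wardi, Melamed, Cassandras and Panayiotou [18], extending [4], showed that the derivative of the loss volume with respect to buffer size is minus the number of nonempty periods in which loss occurs. This counter needs neither a traffic model nor the amounts lost, which is why it was proposed for on-line network management. It gives only a tangent line, however, and sizing decisions involve finite changes.

Earlier approaches to finite changes use more data or more modeling. Concurrent estimation [3] constructs perturbed sample paths from observed event lifetimes. The method of [6] extrapolates from small buffers by means of an asymptotic form of the overflow probability, and [8] fits rational approximants. For the related newsvendor problem, [10] quantifies the error that censoring makes unavoidable under general demand laws.

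As for the loss curve itself, it is convex for arbitrary traffic [11]. The shape of its logarithm has been studied in the many-sources limit [13], and exponential approximations and bounds for Markovian traffic appear in [5, 7]. We know of no earlier guarantee for extrapolation from a censored buffer record that is uniform over a nonparametric class of Markov sources.

This paper obtains the following results for a single node.

1. **Analyticity.** If the modulating process satisfies a sector condition of index $\kappa$, the loss rate extends analytically to $|\arg z|<\kappa\pi/2$, where it is bounded by the bufferless loss rate (Theorem 3.1). The IPA slopes on any interval therefore determine the slopes at all buffer sizes.

2. **Log-convexity.** Reversible sources have log-convex loss curves, at every load and with no asymptotic regime. This property, required for all choices of rates, characterizes reversibility among irreducible finite chains (Theorem 3.2).

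3. **An on-line estimator.** Under the sector condition, a spectral gap and a moment bound, $O(\log^{3/2}T)$ virtual buffers smaller than $c$ suffice to estimate the loss saved at size $b$ with error $O(T^{-\omega})$ (Theorem 4.1). The same rate holds for mean workload, for finite chains with bounded nonzero net rates and spare capacity bounded away from zero (Theorem 4.2).

4. **Optimality.** Over the class of Theorem 4.1, which does not bound the peak rate, no estimator that is blind to lost fluid has a better exponent (Theorem 5.1). For example, the effect of doubling the buffer under reversible traffic can be learned at the minimax rate $T^{-1/6+o(1)}$.

Some of the tools are classical. The energy inequality of Section 3 is of the kind used for $J$-contractive matrix functions [15], the extrapolation formula is a damped sinc series [16], and the lower bound uses Le Cam's two-point method. Power laws are typical of analytic continuation from inexact data [17]. The closest result of this kind is due to Brown and Grabovsky [2], who found the arcsine exponent, corresponding to $\kappa=1$, for deterministic extrapolation of completely monotone functions. Loss curves need not be completely monotone. Our task is to find their domain of analyticity and to realize the hardest functions on that domain by actual sources.

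Section 2 sets up the model. Section 3 studies the shape of the loss curve, Section 4 constructs the estimators, and Section 5 proves the lower bound. Section 6 concludes, and the appendix contains two technical constructions.

## 2 Stochastic Fluid Models

A *source* is a stationary measurable Markov process $\{Z(t)\}$ on a standard Borel space, together with an inflow rate $\alpha(t)$ and a service rate $\beta(t)$ that are nonnegative integrable functions of $Z(t)$. Let $p$ be the law of $Z(t)$. The transition semigroup $P_t$ is assumed strongly continuous on complex $L^2(p)$, with generator $Q$. Write
$$r(Z(t))=\alpha(t)-\beta(t),\qquad Y(t)=\int_0^t r(Z(s))\,ds,\qquad m=-E[r].$$
Thus $r$ is the net rate and $m$ is the mean spare capacity. Put $\mathcal E(u)=-\langle Qu,u\rangle$ and
$$\Omega_\kappa=\{z\ne0:\ |\arg z|<\kappa\pi/2\}.$$

**Definition 2.1.** The source has *index* $\kappa\in(0,1]$ if $\operatorname{Re}(z\,\mathcal E(u))\ge0$ for all $z\in\Omega_\kappa$ and all $u$ in the domain of $Q$.

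This is the usual sector condition, and it implies the same condition for every smaller index. Index 1 means reversibility. It covers the model of [1], birth–death sources, on/off sources whose periods are mixtures of exponentials with finite means, and independent superpositions of these.

Every irreducible chain with $n\ge2$ states has index $2/n$. Indeed, the stationary flux $p_iq_{ij}$ is a sum of constant flows around simple cycles. A cycle of length $k\le n$ contributes a positive multiple of the form of $I-U$, where $U$ is a cyclic shift. This matrix is normal, and its nonzero eigenvalues $1-e^{2\pi ij/k}$ have arguments of modulus at most $\pi/2-\pi/k$.

An initially empty buffer of size $\theta>0$ has content
$$x(\theta;t)=Y(t)+I_t(\theta)-L_t(\theta)\in[0,\theta].\tag{2.1}$$
The unused capacity $I_t$ and the loss volume $L_t$ are continuous, nondecreasing and zero at $t=0$. They increase only when $x=0$ and $x=\theta$, respectively. These conditions have a unique solution for every continuous $Y$ with $Y(0)=0$ [9].

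Let $L_{[s,t]}(\theta)$ be the loss over $[s,t]$ of a buffer started empty at $s$. Let $N_T(\theta)$ be the IPA counter of [18], namely the number of nonempty periods in $[0,T]$ during which loss occurs.

The real buffer has size $c$. Its *censored record* consists of the content, the service rate and the admitted inflow rate over $[0,T]$. The next proposition collects the sample path facts that we need. Part (a) is known; see [12, 18].

**Proposition 2.1.**

(a) With the maximum taken over finite, possibly empty, families of nonoverlapping intervals $[s_j,t_j]\subset[0,T]$,
$$L_T(\theta)=\max\sum_j\,[Y(t_j)-Y(s_j)-\theta].\tag{2.2}$$
The function $L_T$ is convex, and $-N_T(\theta)$ is a subgradient at $\theta$.

(b) Let $\theta\le c$, and feed a virtual buffer of size $\theta$ with the cumulative net input $x(c;\cdot)$. Its content is $x(\theta;\cdot)$, and its loss volume is
$$D_T(\theta)=L_T(\theta)-L_T(c)=\int_\theta^cN_T(y)\,dy.\tag{2.3}$$

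**Proof.** (a) By (2.1), the loss during $[s_j,t_j]$ is at least $Y(t_j)-Y(s_j)-\theta$. Equality in (2.2) is attained by taking one interval in each lossy nonempty period, from its start to its last full instant. There are $N_T(\theta)$ such intervals, which gives the subgradient.

(b) Let $(\tilde x,\tilde I,\tilde L)$ describe the virtual buffer. The difference $x(c;\cdot)-\tilde x=\tilde L-\tilde I$ increases only when $\tilde x=\theta$, and it is then at most $c-\theta$. It decreases only when $\tilde x=0$, and it is then nonnegative. It therefore stays in $[0,c-\theta]$. Hence the virtual buffer is full whenever the real one is, and empty whenever the real one is. It follows that $(\tilde x,\,I(c)+\tilde I,\,L(c)+\tilde L)$ solves (2.1) at size $\theta$. Uniqueness and part (a) give (2.3). □

Splitting one interval in (2.2) shows that
$$0\le L_{[s,u]}(\theta)-L_{[s,t]}(\theta)-L_{[t,u]}(\theta)\le\theta,\qquad s\le t\le u.\tag{2.4}$$
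Thus $E[L_T]$ is superadditive in $T$ and $E[L_T]+\theta$ is subadditive. The *loss rate* $\ell_V(\theta)=\lim_T E[L_T(\theta)]/T$ therefore exists, and
$$0\le\ell_V(\theta)-E[L_T(\theta)]/T\le\theta/T.\tag{2.5}$$
By (2.2) and monotone convergence, $\ell_V(\theta)$ increases to $\ell_V(0):=E[r^+]$ as $\theta\downarrow0$.

Fix $b>c$. The quantity to be estimated from the censored record is the gain in throughput,
$$\Delta=\ell_V(c)-\ell_V(b).$$

Some restriction on the traffic is necessary. Consider two periodic sources with service rate $b$, whose net rates on successive unit intervals are $(c,0,-b)$ and $(c,b-c,-b)$. After the first cycle their censored records coincide, yet their gains are $0$ and $(b-c)/3$.

## 3 The Loss Rate as a Function of Buffer Size

We first treat an irreducible finite chain with nonzero net rates $r_i$. If all the rates have one sign, $\ell_V$ is constant, so assume that both signs occur.

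In steady state, put $u_i(y)=\Pr(x>y\mid Z=i)$ for $0<y<\theta$, and extend $u_i$ continuously to $[0,\theta]$. The standard equations of the finite fluid buffer [14] are
$$p_ir_i\frac{du_i}{dy}=\sum_jp_jq_{ji}u_j,\qquad u_i(0)=1\ \text{ if } r_i>0,\qquad u_i(\theta)=0\ \text{ if } r_i<0.\tag{3.1}$$
The loss rate and the mean workload are
$$\ell_V(\theta)=\sum_{r_i>0}p_ir_iu_i(\theta),\qquad \ell_W(\theta)=\int_0^\theta\sum_ip_iu_i(y)\,dy.$$

Set
$$w_i=p_i|r_i|,\qquad v_i=\sqrt{w_i}\,u_i,\qquad J=\operatorname{diag}(\operatorname{sgn}r_i),\qquad A_{ij}=-\frac{p_jq_{ji}}{\sqrt{w_iw_j}}.$$
Then $dv/dy=-JAv$. Moreover, $v^*Av=\overline{\mathcal E(u)}$ for any complex vectors $u,v$ related in this way.

Let $\Pi_+$ and $\Pi_-$ project onto the coordinates with positive and negative rates, and let $\mathcal H$ be the range of $\Pi_+$. Define
$$\mathbf e=(\sqrt{w_i})_i,\qquad f=\Pi_+\mathbf e,\qquad M(z)=e^{zJA},\qquad W(z)=\Pi_+M(z)|_{\mathcal H}.$$
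Note that $|f|^2=E[r^+]$, $A\mathbf e=0$ and $\mathbf e^*J\mathbf e=-m$. Eq. (3.1) gives
$$v(\theta)\in\mathcal H,\qquad v(0)=M(\theta)v(\theta),\qquad W(\theta)v(\theta)=f,\qquad \ell_V(\theta)=f^*v(\theta).\tag{3.2}$$

General sources are reached by approximation.

**Proposition 3.1.** For every source of index $\kappa$ there is a sequence of irreducible finite sources of index $\kappa$, with nonzero net rates, whose spare capacities converge to $m$ and whose loss rates converge to $\ell_V(\theta)$ for every $\theta\ge0$.

**Proof.** See Appendix A. □

### 3.1 Analyticity of the Loss Rate

**Theorem 3.1.** For a source of index $\kappa$, the function $\ell_V$ extends analytically to $\Omega_\kappa$, and
$$|\ell_V(z)|\le E[r^+],\qquad z\in\Omega_\kappa.$$
If the source is also ergodic, then $N_T(\theta)/T\to-\ell_V'(\theta)$ w.p.1, for every $\theta>0$.

**Proof.** In the finite case, take $z\in\Omega_\kappa$ and $g\in\mathcal H$, and put $\xi(s)=M(sz)g$. Since $\Omega_\kappa$ is closed under conjugation,
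$$\frac{d}{ds}\,\xi^*J\xi=2\operatorname{Re}(z\,\xi^*A\xi)\ge0.$$
Comparing $s=1$ with $s=0$ yields
$$|W(z)g|^2-|\Pi_-M(z)g|^2\ge|g|^2.\tag{3.3}$$
Hence $W(z)$ is invertible, and its inverse is a contraction. By (3.2), the required extension is
$$\ell_V(z)=f^*W(z)^{-1}f.\tag{3.4}$$
The general case follows from Proposition 3.1 and Vitali's theorem.

For an ergodic source, (2.4) and the subadditive ergodic theorem give $L_T/T\to\ell_V$ w.p.1 at all rational sizes. Subgradients of convergent convex functions converge wherever the limit is differentiable. The last assertion therefore follows from Proposition 2.1(a). □

Neither the sector nor the bound involves the number of states or the individual transition rates. This uniformity is what makes nonparametric extrapolation possible.

### 3.2 Log-Convexity and Reversibility

**Theorem 3.2.** In parts (a) and (b), let the source be reversible, and let $r$ take each sign with positive probability.

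(a) For $\operatorname{Re}z>0$, $|\ell_V(z)|\le\ell_V(\operatorname{Re}z)$. On $[0,\infty)$, $\ell_V$ is positive and log-convex.

(b) If $m>0$, then $\log(1+m/\ell_V)$ is concave. If $m=0$, then $1/\ell_V$ is concave.

(c) Conversely, every irreducible finite chain that is not reversible admits net rates for which $\ell_V$ is not log-convex.

**Proof.** Consider first a finite reversible chain, for which $A$ is real symmetric. Fix $a\ge0$ with $am<1$, and define
$$J_a=J+aJ\mathbf e\mathbf e^*J,\qquad[\xi,\eta]=\eta^*J_a\xi,\qquad W_a(z)=W(z)+aff^*.$$
The determinant $\det J_{a'}=(1-a'm)\det J$ does not vanish for $0\le a'\le a$. Hence the form $[\cdot,\cdot]$ has the same signature as $J$.

Since $\mathbf e^*A=0$, we have $J_aJA=A$ and $\mathbf e^*JM(z)=\mathbf e^*J$. The first identity says that $JA$ is self-adjoint for the form. Together they give
$$[M(z)g,M(\zeta)h]=h^*W_a(z+\bar\zeta)g,\qquad g,h\in\mathcal H.\tag{3.5}$$

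Let $\theta=\operatorname{Re}z>0$. By (3.3) at $\theta/2$ and (3.5) with $a=0$, the matrix $W(\theta)$ is positive definite, and hence so is $W_a(\theta)$. Thus $\mathcal L=M(\theta/2)\mathcal H$ is a positive definite subspace of maximal dimension. Its orthogonal complement for the form is negative definite.

Take $g\in\mathcal H$, and put $k=W_a(z)g$ and $\xi=M(z-\theta/2)g$. By (3.5), the projection of $\xi$ onto $\mathcal L$ is $\xi_0=M(\theta/2)W_a(\theta)^{-1}k$. Therefore
$$g^*W_a(\theta)g=[\xi,\xi]\le[\xi_0,\xi_0]=k^*W_a(\theta)^{-1}k.\tag{3.6}$$
In particular, $W_a(z)$ is invertible. Put $\Phi_a(z)=f^*W_a(z)^{-1}f$, and choose $g$ so that $k=f$. The Cauchy–Schwarz inequality and (3.6) give
$$|\Phi_a(z)|^2=|f^*g|^2\le\Phi_a(\theta)\,g^*W_a(\theta)g\le\Phi_a(\theta)^2.\tag{3.7}$$

On the other hand, with the right-hand side evaluated at $\theta$,
$$|\Phi_a(\theta+iy)|^2=\Phi_a^2+y^2\big((\Phi_a')^2-\Phi_a\Phi_a''\big)+O(y^4).$$
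So $\Phi_a$ is log-convex. The rank-one inversion formula gives $1/\Phi_a=a+1/\ell_V$ on the positive axis. Consequently,
$$\log(a+1/\ell_V)\ \text{ is concave whenever } a\ge0 \text{ and } am<1.\tag{3.8}$$

For a general reversible source, $\ell_V$ is analytic, nonincreasing and not identically zero, so it is positive. Proposition 3.1 and Vitali's theorem then carry over (3.8), as well as (3.7) with $a=0$. This proves (a). For (b), let $a\uparrow1/m$ if $m>0$. If $m=0$, let $a\to\infty$ in the concave function $a\log(1+1/(a\ell_V))$.

To prove (c), choose a state $k$ for which the vectors $\phi_i=p_kq_{ki}$ and $\psi_i=p_iq_{ik}$, $i\ne k$, differ. They have the same sum $\sigma$, so $\sum_i\sqrt{\phi_i\psi_i}<\sigma$. Make $k$ the only state with a negative rate. Expanding (3.4) at zero gives
$$\ell_V(\theta)=f^*f-\theta f^*Af+\tfrac12\theta^2f^*A^2f+O(\theta^3).$$
For every $i$, $(Af)_i=p_kq_{ki}/\sqrt{w_i}$ and $(A^*f)_i=p_iq_{ik}/\sqrt{w_i}$. Hence $\ell_V'(0)=-\sigma$, and
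$$\ell_V(0)\,\ell_V''(0)=\Big(\sum_{i\ne k}w_i\Big)\Big(\sum_{i\ne k}\frac{\phi_i\psi_i}{w_i}+\frac{\sigma^2}{w_k}\Big).$$
Choose the rates so that $w_i=\sqrt{\phi_i\psi_i}+\epsilon$ for $i\ne k$, and $w_k=1/\epsilon$. As $\epsilon\downarrow0$, the product tends to $(\sum_i\sqrt{\phi_i\psi_i})^2<\ell_V'(0)^2$. For small $\epsilon$, $\log\ell_V$ is therefore strictly concave near zero. □

Part (a) gives two-sided bounds. Let $\eta=-\lim_{\theta\to\infty}\theta^{-1}\log\ell_V(\theta)$, which exists by convexity. Then, for $\theta\ge c$,
$$\ell_V(c)\exp\Big(\frac{\ell_V'(c)}{\ell_V(c)}(\theta-c)\Big)\le\ell_V(\theta)\le\ell_V(c)e^{-\eta(\theta-c)}.$$
In words, exponential extrapolation along the IPA slope never overstates the loss of a reversible source. Letting $c\downarrow0$ on the right gives $\ell_V(\theta)\le E[r^+]e^{-\eta\theta}$, a non-asymptotic counterpart of the Chernoff–dominant eigenvalue approximation of [7].

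## 4 Estimators for Larger Buffer Sizes

This section and the next use the following conditions.

**Assumption 4.1.**

(a) The source has index $\kappa$.

(b) $\operatorname{Re}\mathcal E(u)\ge\operatorname{Var}_p(u)$ for all $u$ in the domain of $Q$.

(c) $E\big[\big(\int_0^1r^+(Z(t))\,dt\big)^2\big]\le K^2$.

Denote this class of sources by $\mathcal C(\kappa,K)$. Part (b) asks for a spectral gap and normalizes it through the unit of time. It implies $\|P_tu\|_2\le e^{-t}\|u\|_2$ for $u$ of mean zero. Every irreducible finite source belongs to such a class in a suitable time unit. Below, $C$ denotes a positive constant that may change from line to line.

### 4.1 An Extrapolation Formula

Define
$$\tau=\arccos\big((c/b)^{1/\kappa}\big),\qquad\omega=\frac12-\frac\tau\pi=\frac1\pi\arcsin\big((c/b)^{1/\kappa}\big).$$
For $\lambda\ge1$ and $k\ge1$, put $n_\lambda=\lceil\lambda^{3/2}\rceil$ and
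$$s_k=\frac{k\pi}\lambda,\qquad\theta_k=\frac{c}{(\cosh s_k)^\kappa},\qquad a_k=(-1)^{k+1}\,\frac{2\tau\sinh(\lambda\tau)}{\lambda}\,\frac{e^{-s_k^2-\tau^2}}{s_k^2+\tau^2}.\tag{4.1}$$
All the sizes $\theta_k$ are smaller than $c$.

**Proposition 4.1.** We have $\sum_k|a_k|\le e^{\lambda\tau}$. For every bounded analytic function $F$ on $\Omega_\kappa$,
$$\Big|F(c)-F(b)-\sum_{k=1}^{n_\lambda}a_k[F(\theta_k)-F(c)]\Big|\le C\|F\|_\infty\,e^{-\lambda(\pi/2-\tau)},\tag{4.2}$$
where $C$ depends only on $\tau$.

**Proof.** The first claim follows from
$$\frac{\pi}{\lambda}\sum_{k\ge1}\frac{\tau}{s_k^2+\tau^2}\le\int_0^\infty\frac{\tau\,ds}{s^2+\tau^2}=\frac\pi2.$$

In the strip $|\operatorname{Im}s|<\pi/2$ we have $\operatorname{Re}\cosh s>0$. Hence
$$\Psi(s)=\big[F\big(c(\cosh s)^{-\kappa}\big)-F(c)\big]\,e^{-s^2-\tau^2}$$
is analytic and even there, with $\Psi(0)=0$ and $\Psi(i\tau)=F(b)-F(c)$.

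Integrate $\Psi(s)/[(s-i\tau)\sin\lambda s]$ around the strip $|\operatorname{Im}s|\le y$, where $\tau<y<\pi/2$. The Gaussian factor removes the vertical sides, taken midway between zeros of $\sin\lambda s$. On the horizontal sides, $|\sin\lambda s|\ge\sinh\lambda y$. Pairing the residues at $\pm s_k$ and multiplying by $\sin(i\lambda\tau)$ gives
$$\Big|\Psi(i\tau)-\frac{2\tau\sinh\lambda\tau}{\lambda}\sum_{k\ge1}\frac{(-1)^k\Psi(s_k)}{s_k^2+\tau^2}\Big|\le\frac{C\|F\|_\infty}{y-\tau}\,\frac{\sinh\lambda\tau}{\sinh\lambda y}.$$
Now let $y\uparrow\pi/2$. Since $s_{n_\lambda}\ge\pi\sqrt\lambda$, the terms with $k>n_\lambda$ contribute at most $C\|F\|_\infty e^{\lambda\tau-\pi^2\lambda}$. This proves (4.2). □

### 4.2 Estimation of the Loss Saved

For an integer $T\ge24$, take $\lambda=\pi^{-1}\log T$ and define
$$\widehat\Delta_T=\frac1T\sum_{k=1}^{n_\lambda}a_kD_T(\theta_k)=\frac1T\sum_{k=1}^{n_\lambda}a_k\int_{\theta_k}^cN_T(y)\,dy.\tag{4.3}$$

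**Theorem 4.1.** For every source in $\mathcal C(\kappa,K)$,
$$\big(E|\widehat\Delta_T-\Delta|^2\big)^{1/2}\le C\,(K+c)\,T^{-\omega},$$
where $C$ depends only on $\tau$.

**Proof.** We first bound the variance of $L_T=L_T(\theta)$ for $\theta\le c$. Put
$$X_k=\int_{k-1}^kr^+(Z(t))\,dt,\qquad V_n(\zeta)=E[L_{[0,n]}\mid Z(0)=\zeta].$$
Restricting the intervals in (2.2) to $[1,n]$ shows that $0\le L_{[0,n]}-L_{[1,n]}\le X_1$. Hence $\|V_n-P_1V_{n-1}\|_2\le K$. By Assumption 4.1(b) and induction, the standard deviation of $V_n$ is at most $K/(1-e^{-1})<2K$.

The same restriction argument and (2.4) give
$$0\le L_T-L_{[0,k-1]}-L_{[k,T]}\le X_k+\theta.$$
Consider the martingale obtained by conditioning $L_T$ on the history of $Z$ up to times $0,1,\dots,T$. The term $L_{[0,k-1]}$ does not contribute to its $k$th increment, and $L_{[k,T]}$ contributes through $V_{T-k}(Z(k))$. That increment therefore has $L^2$ norm at most $3K+\theta$. The initial value has standard deviation at most $2K$. Thus $\operatorname{Var}L_T\le(T+1)(3K+\theta)^2$.

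Together with (2.3) and (2.5), this yields
$$\big\|D_T(\theta)/T-[\ell_V(\theta)-\ell_V(c)]\big\|_2\le C(K+c)T^{-1/2},\qquad0<\theta\le c.$$
By Theorem 3.1, Proposition 4.1 applies to $F=\ell_V$, with $\|F\|_\infty\le K$. Consequently,
$$\|\widehat\Delta_T-\Delta\|_2\le C(K+c)\,e^{\lambda\tau}\big(T^{-1/2}+e^{-\lambda\pi/2}\big).$$
The choice of $\lambda$ completes the proof. □

By Proposition 2.1(b), the estimator is computed on-line by running $n_\lambda$ virtual buffers on the observed content. It uses no rates, no states of $Z$, and no knowledge of $K$ or of the spectral gap. The only model information it needs is a valid index $\kappa$.

### 4.3 Estimation of Mean Workload

With the same $\lambda$, define
$$\widehat F(\theta)=\frac{1}{T(c+\theta)}\int_0^Tx(\theta;t)\,dt,\qquad\widehat\ell_W=(c+b)\Big(\widehat F(c)-\sum_{k=1}^{n_\lambda}a_k\big[\widehat F(\theta_k)-\widehat F(c)\big]\Big).$$
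The same virtual buffers supply these quantities.

**Theorem 4.2.** Let an irreducible finite source satisfy Assumption 4.1(a) and (b), with $0<|r_i|\le K$ for all $i$ and $m\ge m_0>0$. Then
$$\big(E|\widehat\ell_W-\ell_W(b)|^2\big)^{1/2}\le CT^{-\omega},$$
where $C$ depends only on $\kappa,K,m_0,c$ and $b$.

**Proof.** If all rates are negative, the workload vanishes. Otherwise we use the notation of Section 3. As in Theorem 4.1, it suffices to show that $F(z)=\ell_W(z)/(c+z)$ is bounded and analytic on $\Omega_\kappa$, and that $\|\widehat F(\theta)-F(\theta)\|_2\le CT^{-1/2}$ for $\theta\le c$.

Let $\chi=\int_0^\infty P_t(r+m)\,dt$, so that $Q\chi=-(r+m)$ and $\|\chi\|_2\le K$. By (3.1), $\sum_ip_ir_iu_i(y)$ is constant in $y$ and equals $\ell_V(\theta)$. Also,
$$\frac d{dy}\sum_ip_ir_i\chi_iu_i(y)=-\ell_V(\theta)-m\sum_ip_iu_i(y).$$
Put $h_i=\sqrt{w_i}\,\chi_i$. Integrating over $[0,\theta]$ and using (3.2), we obtain
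$$m\,\ell_W(\theta)=h^*J\,(M(\theta)-I)\,W(\theta)^{-1}f-\theta\,\ell_V(\theta).$$
The right-hand side is analytic on $\Omega_\kappa$. By (3.3), $|W^{-1}f|\le|f|$ and $|MW^{-1}f|\le\sqrt2|f|$ there. Since $|h|^2\le K^3$ and $|f|^2\le K$, it follows that $|\ell_W(z)|\le(3K^2+K|z|)/m_0$. Hence $F$ is bounded.

Next, let $\|u\|_2=1$ and $\sigma^2=\operatorname{Var}_p(u)$. Separating the mean of $u$ gives $\langle(r+m)u,u\rangle\le4K\sigma$. Therefore, for $a>0$,
$$\operatorname{Re}\langle(Q+ar)u,u\rangle\le-am+4aK\sigma-\sigma^2\le-am_0+4a^2K^2.$$
Take $a=m_0/(8K^2)$. The Feynman–Kac formula $E[e^{aY(s)}]=\langle e^{s(Q+ar)}1,1\rangle$ then shows that $\Pr(Y(s)>-c)\le Ce^{-s/C}$.

Suppose that the net input over a window is at most $-c$. A buffer of size $\theta\le c$ that starts the window full must empty during it, so the final content does not depend on the initial content. Outside an event of probability $Ce^{-s/C}$, the content $x(\theta;t)$ thus equals a bounded function of $Z$ on $[t-s,t]$. This fact and Assumption 4.1(b) give
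$$|E[x(\theta;t)]-\ell_W(\theta)|\le Ce^{-t/C},\qquad|\operatorname{Cov}(x(\theta;t),x(\theta;t+2s))|\le Ce^{-s/C}.$$
Integrating these bounds over time gives the required bound on $\widehat F$. □

## 5 Optimality of the Exponent

Define the minimax risk
$$R_T=\inf_{\widehat\Delta}\ \sup_{\mathcal C(\kappa,K)}E|\widehat\Delta-\Delta|,$$
where $\widehat\Delta$ ranges over all functions of the censored record on $[0,T]$.

**Theorem 5.1.** For all $\kappa\in(0,1]$, $K>0$ and $0<c<b$, as $T\to\infty$ through the integers,
$$\frac{-\log R_T}{\log T}\ \longrightarrow\ \frac1\pi\arcsin\big((c/b)^{1/\kappa}\big).$$
The same holds if the supremum is restricted to finite-state sources in $\mathcal C(\kappa,K)$.

The proof uses two sources whose bursts look alike up to volume $c$ and differ beyond it. The bursts must be generated without violating the sector condition.

A *block* is a killed Markov chain on $\{0,\dots,n-1\}$, started at $0$, with generator $-B$, where
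$$B=B_0+\epsilon\operatorname{diag}(1,0,\dots,0),\qquad\epsilon>0.$$
Here $-B_0$ is an irreducible generator of index $\kappa$ with uniform stationary law. Let $h(y)$ be the probability that the lifetime of the block exceeds $y$. A probability measure $\nu$ on $(0,\infty)$ defines a *burst size* $S$ by
$$\Pr(S>y)=\int h(y/\rho)\,\nu(d\rho).\tag{5.1}$$
Given $q\in(0,1]$, let $\Sigma$ be the sum of $G$ independent copies of $S$, where $G$ is independent of them and $\Pr(G=j)=q^j/(1+q)^{j+1}$ for $j\ge0$.

**Proposition 5.1.** Let $\omega'>\omega$. There exist a block and a constant $C_0$ with the following property. For every $q\in(0,1]$ and all sufficiently large $T$, there are finitely supported measures $\nu_0,\nu_1$ such that:

(a) $E[S_0^2]\le C_0$ and $E[S_1^2]\le C_0$.

(b) The laws of $4T$ independent copies of $S_0\wedge c$ and of $S_1\wedge c$ are within $1/4$ in total variation.

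(c) $\displaystyle\int_c^b[\Pr(\Sigma_1>y)-\Pr(\Sigma_0>y)]\,dy\ge T^{-\omega'}$.

**Proof.** See Appendix A. □

**Proof of Theorem 5.1.** Theorem 4.1 gives $R_T\le CT^{-\omega}$. For the lower bound, fix $\omega'>\omega$ and choose $q$ with $2qC_0<K^2$. Fix a large $T$, and take $\nu_0,\nu_1$ from Proposition 5.1. A large parameter $H$ will be chosen last.

*Step 1: The sources.* For $\nu=\nu_0$ or $\nu_1$, take $\beta\equiv H$ and use the following states.

- A rest state $o$ has $\alpha=H$.
- A drain state $d$ has $\alpha=0$. Transitions between $o$ and $d$ occur at rate 1 in each direction.
- Each atom $\rho$ of $\nu$ has a copy of the block, in which $\alpha=2H$ and all transition rates are multiplied by $H/\rho$. The copy is entered from $o$, at its state $0$, at rate $q\nu(\{\rho\})$. Killing returns the chain to $o$.

The net volume of an excursion into the blocks has the law (5.1). The stationary law has $p_d=p_o$, and it gives each state of copy $\rho$ the mass $p_\rho=p_oq\nu(\{\rho\})\rho/(\epsilon H)$.

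*Step 2: Assumption 4.1.* Let $\xi_\rho$ be the restriction of $u-u_o$ to copy $\rho$. Since $B_0$ annihilates constants on both sides,
$$\mathcal E(u)=p_d|u_d-u_o|^2+\sum_\rho p_\rho\frac H\rho\,\xi_\rho^*B\xi_\rho.$$
Each term lies in the required sector, so part (a) of the assumption holds. The symmetric part of $B$ is positive definite. For large $H$, therefore, $\operatorname{Re}\mathcal E(u)\ge\|u-u_o\|_2^2\ge\operatorname{Var}_p(u)$, which is part (b).

The bursts that start in $[0,1]$ are dominated by a marked Poisson process of rate $q$, so their total volume has second moment at most $2qC_0$. A burst is in progress at time 0 with probability $O(1/H)$, and the conditional law of its remaining volume does not depend on $H$. Part (c) thus holds for large $H$.

*Step 3: The gains.* Divide time into cycles at the ends of drain periods. A cycle has mean length $2+O(1/H)$, and its total burst volume is distributed as $\Sigma$. At buffer size $\theta$, its loss is $(x_0+\Sigma-\theta)^+$, where $x_0$ is its initial content. Now $x_0=0$ unless the preceding drain period was shorter than $\theta/H$. Hence $\ell_V(\theta)\to\frac12E[(\Sigma-\theta)^+]$ as $H\to\infty$. By Proposition 5.1(c), the two gains satisfy
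$$\Delta_1-\Delta_0\ge\tfrac13T^{-\omega'}\tag{5.2}$$
for large $H$.

*Step 4: The records.* As $H\to\infty$, both initial laws tend to the uniform law on $\{o,d\}$. Call an excursion from $o$, together with the sojourn in $o$ that follows it, a *stage*. These sojourns are independent and exponential with rate $1+q\le2$. The first $4T$ stages therefore cover $[0,T]$ with probability tending to one as $T\to\infty$, uniformly in $H$.

Once a burst has delivered net volume $c$, the buffer is full. It stays full, with admitted inflow rate $H$, until the stage ends. A burst stage with volume $S$ and final sojourn $\zeta$ thus enters the censored record only through the pair
$$\big(S\wedge c,\ \ \zeta+(S-c)^+/H\big).$$
The law of this pair is within $2E[S]/H$ in total variation of the law of $(S\wedge c,\zeta)$. The stage types and the drain stages have the same laws under both sources. By Proposition 5.1(b), for large $T$ and then large $H$, the two laws of the censored record are within $1/2$ in total variation.

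These two laws have a common part of mass at least $1/2$. Hence every estimator satisfies
$$E_0|\widehat\Delta-\Delta_0|+E_1|\widehat\Delta-\Delta_1|\ge\tfrac12(\Delta_1-\Delta_0).$$
By (5.2), $R_T\ge T^{-\omega'}/12$. Since $\omega'>\omega$ was arbitrary, the theorem follows. □

## 6 Conclusion

For Markov traffic that satisfies a sector condition, the IPA counters available at one buffer size determine the effect of every enlargement. Under Assumption 4.1, the best exponent at which this effect can be learned depends only on the enlargement factor $b/c$ and on the index $\kappa$, which measures closeness to reversibility. For reversible traffic the loss curve is also log-convex.

The results have definite limits. They concern a single node and absolute errors, so they do not give accurate relative estimates of very small loss rates. The upper and lower bounds match only up to a factor $T^{o(1)}$. The lower bound uses peak rates that grow with $T$, and it is proved for loss only. The optimal exponents under a fixed peak rate, and for workload, remain open.

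## Appendix A Proofs of the Auxiliary Propositions

**Proof of Proposition 3.1.** By (2.5), the loss rates converge whenever $E[L_T(\theta)]$ converges for every $T$. We make three successive approximations with this property. Each preserves the index and makes $E[r^+]$ and $E[r]$ converge. A diagonal choice over rational $\theta$, together with convexity, then gives the result.

*Step 1: Finitely many rates.* Approximate $r$ in $L^1(p)$ by simple functions $\tilde r$ that never vanish. By (2.2), $E[L_T]$ changes by at most $T\,E|r-\tilde r|$. We may thus assume that $r$ is such a function.

*Step 2: A jump process.* For $\delta>0$, the operator $R=(I-\delta Q)^{-1}$ is the transition operator of $Z$ sampled at the points $\sigma_1<\sigma_2<\cdots$ of an independent Poisson process of rate $1/\delta$. Put $\sigma_0=0$, and let $n(t)$ be a second independent Poisson process of the same rate. The process $Z(\sigma_{n(t)})$ has generator $(R-I)/\delta$. It has index $\kappa$, because for $v=Ru$,
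$$\langle(I-R)u,u\rangle=\delta\,\mathcal E(v)+\delta^2\|Qv\|_2^2.$$
As $\delta\to0$, $\sigma_{n(t)}\to t$ in probability. The map $t\mapsto r(Z(t))$ is bounded and continuous in $L^2$, so
$$E\int_0^T|r(Z(\sigma_{n(t)}))-r(Z(t))|\,dt\to0.$$
By (2.2), $E[L_T]$ converges.

*Step 3: Finitely many states.* Fix $\delta$. Take increasing finite partitions that generate the Borel sets and make $r$ measurable. Let $E_j$ be the corresponding conditional expectations, and let $E_0$ be the mean. Then
$$R_j=(1-1/j)\,E_jRE_j+E_0/j$$
is an irreducible transition operator on the cells of positive measure, with stationary law induced by $p$. For $u=E_ju$,
$$\langle(I-R_j)u,u\rangle=(1-1/j)\langle(I-R)u,u\rangle+\operatorname{Var}_p(u)/j.$$
Hence $(R_j-I)/\delta$ has index $\kappa$. Since $R_j\to R$ strongly, the joint law of any fixed number of successive values of $r$ converges. The loss $L_T$ is a bounded function of these values and of the Poisson clock, so $E[L_T]$ converges. □

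**Proof of Proposition 5.1.** For $\kappa'\in(\kappa,2)$ and $y\ge c$, put $\vartheta(y)=\arccos((c/y)^{1/\kappa'})$. Choose $\kappa'$, points $c<b_1<b_2<b_3<b$, and a small $\eta\in(0,\vartheta(b_2))$, so that
$$0<\frac{\pi/2-\vartheta(b_3)}{\pi-3\eta}<\omega'.\tag{A.1}$$
This is possible because the ratio tends to $\omega$ as $\kappa'\downarrow\kappa$, $b_3\uparrow b$ and $\eta\downarrow0$. Set $\lambda=(\log T)/(\pi-3\eta)$. No constant below depends on $\lambda$.

*Step 1: The block.* We construct a block for which
$$h(y)=\sum_jh_je^{-z_jy},\qquad h_j\ne0,\quad\operatorname{Re}z_j>0,$$
where $\varphi=\max_j\arg z_j$ is attained by just one $j$ and satisfies
$$\varphi>(1-\kappa')\pi/2.\tag{A.2}$$

If $\kappa=1$, take one state and $h(y)=e^{-y}$. Otherwise, choose $n\ge3$ and $t\in[0,1/2)$ such that
$$(1-2t)\cot(\pi/n)=\tan\big((1-\kappa)\pi/2\big).$$
Let $B_0=I-(1-t)U-tU^{-1}$, where $U$ is the cyclic shift on $n$ states. This matrix is normal. It has one zero eigenvalue, and the arguments of the others are distinct, with tangents $(1-2t)\cot(\pi j/n)$ for $1\le j<n$. Hence $-B_0$ has index $\kappa$.

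For small $\epsilon$, the eigenvalues $z_j$ of $B$ are simple, and the one near zero is real and positive. The largest argument is attained once and is close to $(1-\kappa)\pi/2$, which gives (A.2). The lifetime has the density $-h'(y)=\epsilon(e^{-yB})_{00}$, which is continuous and positive on $[0,\infty)$. The $(0,0)$ entry of each spectral projection is close to $1/n$, so no $h_j$ vanishes.

Write $\hat g(\sigma)=\int_0^\infty g(y)y^{\sigma-1}dy$ for the Mellin transform. For $\operatorname{Re}\sigma>0$,
$$\hat h(\sigma)=\Gamma(\sigma)\Xi(\sigma),\qquad\Xi(\sigma)=\sum_jh_jz_j^{-\sigma}.$$
In the strip $-1\le\operatorname{Re}\sigma\le3$, one term of $\Xi$ dominates for large $|\operatorname{Im}\sigma|$, and there
$$|\Xi(\sigma)|\ge C^{-1}e^{\varphi|\operatorname{Im}\sigma|}.\tag{A.3}$$
So $\Xi$ has finitely many zeros in this strip. Let $\Lambda$ be the real monic polynomial with these zeros, counted with multiplicity, and let $k$ be its degree.

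*Step 2: The perturbation.* For $z\in\Omega_{\kappa'}$, the conditions $\cosh s=(c/z)^{1/\kappa'}$ and $|\operatorname{Im}s|<\pi/2$ determine $s=s(z)$ up to sign. An even analytic function of $s$ is analytic in $z$. We may therefore define
$$g_0(z)=e^{-\lambda\pi/2}\cos(\lambda s)\,e^{-s^2-\sqrt z},\qquad g=(-1)^k\Lambda\Big(-z\frac d{dz}\Big)g_0.$$
Both functions are real on the positive axis. We have $|\operatorname{Re}s|\ge\log|c/z|/\kappa'$ and $\operatorname{Re}\sqrt z\ge|z|^{1/2}\cos(\kappa'\pi/4)$. Hence, for every $l\ge1$,
$$|g_0(z)|\le C_l\min(|z|^l,|z|^{-l})\,e^{-\lambda(\pi/2-|\operatorname{Im}s|)}.\tag{A.4}$$

The image of $\{|\operatorname{Im}s|<\eta\}$ under $\cosh$ is the region to the right of one branch of a hyperbola. It contains a neighborhood of 1 and is closed under multiplication by real numbers greater than 1. For a small fixed $\delta$, it follows that $|\operatorname{Im}s(z)|\le\eta$ on all the discs $|z-y|\le\delta y$ with $0<y\le c$. By compactness, we can also arrange that $|\operatorname{Im}s(z)|\le\vartheta(b_2)$ on these discs for $c\le y\le b_1$. Cauchy's estimates and (A.4) give
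$$|g|+|g'|\le Ce^{-\lambda(\pi/2-\eta)}\ \text{ on }(0,c],\qquad|g|\le Ce^{-\lambda(\pi/2-\vartheta(b_2))}\ \text{ on }(0,b_1].\tag{A.5}$$

On $[b_1,b]$ we have $g_0(y)=e^{-\lambda\pi/2}\cosh(\lambda\vartheta(y))\,e^{\vartheta(y)^2-\sqrt y}$, where $\vartheta$ is smooth and $\vartheta,\vartheta'>0$. Thus
$$g(y)=(\lambda y\vartheta'(y))^k\,g_0(y)\,(1+O(1/\lambda))$$
uniformly on that interval, and $g$ is positive there for large $\lambda$. Consequently,
$$g\ge-Ce^{-\lambda(\pi/2-\vartheta(b_2))}\ \text{ on }(0,b],\qquad g\ge C^{-1}e^{-\lambda(\pi/2-\vartheta(b_3))}\ \text{ on }[b_3,b].\tag{A.6}$$

*Step 3: Representation by blocks.* By (A.4), $\hat g_0$ is entire. Rotating the ray of integration toward the boundary of $\Omega_{\kappa'}$ gives
$$|\hat g_0(\sigma)|\le Ce^{-\kappa'\pi|\operatorname{Im}\sigma|/2},\qquad-1\le\operatorname{Re}\sigma\le3.$$
Integration by parts gives $\hat g=(-1)^k\Lambda\hat g_0$. The quotient $\hat g/(\Gamma\Xi)$ is therefore analytic on the closed strip. By Stirling's formula, (A.2) and (A.3), it is bounded there by $Ce^{-|\operatorname{Im}\sigma|/C}$. Define the real function
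$$\mu(\rho)=\frac1{2\pi i}\int_{\operatorname{Re}\sigma=1}\frac{\hat g(\sigma)}{\Gamma(\sigma)\Xi(\sigma)}\,\rho^{-\sigma}\,d\sigma.$$
Moving the line of integration to the two edges of the strip shows that $|\mu(\rho)|\le C_1\min(\rho,\rho^{-3})$. The Mellin convolution theorem yields
$$g(y)=\int_0^\infty h(y/\rho)\,\mu(\rho)\,\frac{d\rho}\rho.$$
Letting $y\downarrow0$ gives $\int\mu(\rho)\,d\rho/\rho=0$. With $\gamma=3/(4C_1)$, it follows that
$$\nu_0(d\rho)=\tfrac34\min(\rho,\rho^{-3})\frac{d\rho}\rho,\qquad\nu_1(d\rho)=\nu_0(d\rho)+\gamma\mu(\rho)\frac{d\rho}\rho$$
are probability measures, that $\nu_1\le2\nu_0$, and that
$$\Pr(S_1>y)-\Pr(S_0>y)=\gamma g(y).\tag{A.7}$$

*Step 4: Verification.* Since $\nu_0$ has a finite second moment, (a) holds.

The density of $S_0$ is bounded below on $(0,c]$, and $\Pr(S_0>c)>0$. By (A.5) and (A.7), the chi-square divergence of the law of $S_1\wedge c$ from that of $S_0\wedge c$ is at most $Ce^{-\lambda(\pi-2\eta)}=o(1/T)$. For $4T$ independent copies, the divergence is $(1+o(1/T))^{4T}-1\to0$. The total variation distance in (b) therefore tends to zero.

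For (c), condition on $G=j$ and replace the summands of $\Sigma_0$ by those of $\Sigma_1$, one at a time. By (A.6) and (A.7), each replacement lowers the probability of exceeding a level $y\le b$ by at most $Ce^{-\lambda(\pi/2-\vartheta(b_2))}$. For $j=1$, the change is exactly $\gamma g(y)$. Since $E[G]<\infty$ and $\Pr(G=1)>0$, the integral in (c) is at least
$$C^{-1}e^{-\lambda(\pi/2-\vartheta(b_3))}-Ce^{-\lambda(\pi/2-\vartheta(b_2))},$$
where $C$ may depend on $q$. The first term dominates, and by (A.1) the difference exceeds $2T^{-\omega'}$ for large $T$.

Finally, fix $T$ and replace $\rho$ by $\min(j,\lceil j\rho\rceil/j)$ under both measures. The new measures have finite support. The new scale is at most $\rho+1$, so the second moments remain uniformly bounded. As $j\to\infty$, the laws of the burst sizes converge in total variation, by Scheffé's lemma. Properties (b) and (c) therefore persist for large $j$. □
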